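# Zooming from a Single Team Reward: Multi-Agent Coordination with a Fixed Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of loosely coupled agents often observes only its total reward. We show that it can still zoom, that is, pay only for those local contexts in which a decision is close. We assume that the global utility is a sum of a fixed number of unknown Lipschitz local utilities, and that the contexts are arbitrary but fixed in advance. The regret of our algorithm over $T$ rounds is at most the sum of the groups' own zooming bounds, up to factors $T^{o(1)}$ in the bound and in the covering radii. On doubling spaces this gives the optimal exponent for every zooming dimension and margin exponent, including rates below $\sqrt T$. The main step is a theorem on sparse vectors. Among any $N^{1+\epsilon}$ bounded vectors in $\mathbb R^N$ with a constant number of nonzero entries each, one is a combination of its predecessors with total weight $N^{o(1)}$, up to polynomially small error. It follows that a sum of a fixed number of bounded Lipschitz functions has the same eluder dimension exponent as one summand. It also follows that, for such sparse features and bounded parameters, the $\sqrt N$ amplification of a known misspecification level in linear bandits drops to $T^{o(1)}$.

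**Keywords:** Multi-agent contextual bandit · Team reward · Zooming · Eluder dimension · Misspecification

## 1 Introduction

Large coordination problems become learnable through two kinds of structure. Loose couplings split the global utility into local terms [6], and side information lets agents generalize between similar situations. Lin, He and An [18] combine the two in their algorithm MACUCB, which adapts the contextual zooming of Slivkins [21]. MACUCB observes a separate score for each agent and has an oracle for the local utilities. Its regret bound involves the covering numbers of the whole context spaces.

In practice the reward is often not itemized. Moreover, the purpose of zooming is to pay only for the difficult part of the context space. We therefore ask whether a team that sees one number per round can zoom in each group separately. The obstacle is that zooming relies on confidence intervals that are valid at individual contexts. When the groups' contexts are dependent, the local utilities need not even be identifiable from their sum.

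Earlier methods do not settle this question. Suppose there are $m$ groups, each with a $d$-dimensional context. Zooming on the joint space [21] can pay for dimension $md$. The regression approach of Foster and Rakhlin [12] attains the worst-case rate $T^{(d+1)/(d+2)}$, but its bound does not improve on easy instances. The guarantees of Russo and Van Roy [20] and the instance-dependent ones of Foster et al. [13] need a bound on the eluder dimension or on a disagreement coefficient. For $d\ge2$ and $m\geq 3$ we know of no earlier bound on these, valid for arbitrary contexts, that has the local exponent $d$. Additive kernel bandits [15] assume more smoothness than we do. Work on additive regression [11, 22] bounds estimation error under conditions on a random design.

One could also cut each local space into cells of width $h$. This gives a linear model with $N\approx mh^{-d}$ features and misspecification of order $h$. However, linear extrapolation amplifies misspecification by about $\sqrt N$, and for general features this is unavoidable [10, 17]. The resulting error $h^{1-d/2}$ is useless for $d\ge2$. Dong and Yang [8] study this barrier for sparse *parameters*. Loose couplings instead produce sparse *features*.

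Our contributions are as follows. First, we prove that for bounded features with a constant number of nonzero entries the amplification is subpolynomial, after a nearly linear number of observations in any order (Theorem 2). Second, we give an algorithm, TeamZoom, whose regret is essentially the sum of the groups' zooming bounds (Theorem 1). It needs no individual scores, utility oracle or monotonicity. Third, we determine the eluder exponent of additive Lipschitz classes, and we bound the regret of misspecified linear bandits with sparse features (Corollaries 2 and 3). Finally, we show that the regret exponent is optimal and that the loss in Theorem 2 cannot be made polylogarithmic.

These results have four restrictions.

- The number of groups is fixed, and the horizon from which our bounds apply grows very quickly with it. The algorithm does not use this threshold.
- The contexts may not react to the learner.
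- The running time is polynomial in $T$ and in the number of joint actions. We do not obtain the savings of variable elimination.
- The relevant dimension is that of a group's context. For nonlinear utilities it can exceed the per-agent dimension that [18] obtains from richer feedback.

## 2 Motivation Scenario

Consider the cloudlet rental problem of [18], but suppose the provider sees only its total revenue. Demand in different regions moves together, so most combinations of regional contexts never occur.

Discretize each region's context into cells. With two regions, the revenue at a new pair of cells can be written as
$$F(u,v)=F(u,v')-F(u',v')+F(u',v),$$
or along a longer alternating path of past observations. Each observation brings its own discretization error, so the path must be short. Short paths exist because dense graphs have short cycles, as in the greedy spanner of [2]. With three regions, each observation that cancels one unwanted term introduces two more. The corrections branch, and their total weight can grow exponentially. Theorem 2 shows that it can nevertheless be kept subpolynomial.

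For a numerical comparison, take three regions with two-dimensional contexts, and suppose the decision is within $r$ of a tie in an $O(r^4)$ fraction of rounds. The worst-case regret exponent is $3/4$. Treating the joint context as six-dimensional gives $7/12$. TeamZoom attains $3/8$, the optimal exponent for a single region.

## 3 Problem Description

There are $n$ agents with a finite joint action set $\mathcal A$, where $|\mathcal A|\ge2$. The agents are covered by known groups $\mathcal C^1,\dots,\mathcal C^m$, which may overlap. A joint action $a$ and a joint context $x$ determine a local pair $(a^j,x^j)$ for each group. The local pairs of group $j$ carry a known metric $\mathcal D^j$. Let $\mathcal F$ be the class of functions
$$F(a,x)=\sum_{j=1}^m f^j(a^j,x^j),\qquad f^j\text{ 1-Lipschitz with values in }[-1,1].$$
The true global utility $F\in\mathcal F$ is unknown.

After rescaling, this covers the utilities of [18]. If the utility is a sum of individual scores and action couplings, each score can be its own group. Then only the individual context spaces matter.

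The contexts $x_1,\dots,x_T$ are fixed in advance. In round $t$ the team sees $x_t$, plays $a_t$, and observes only a reward $y_t\in[0,1]$. The reward is drawn independently from a law that depends on $(t,a_t)$ and has mean $F(a_t,x_t)$. The regret is
$$Reg_T=\sum_{t=1}^T\Big(\max_aF(a,x_t)-F(a_t,x_t)\Big).$$

**Contested groups.** A joint action is *$r$-optimal* in a round if its utility is within $r$ of the maximum. Group $j$ is *$r$-contested* in that round if two $r$-optimal actions differ on $\mathcal C^j$. Let $T_r^j$ be the number of such rounds. Let $\mathcal Y_r^j$ be the set of pairs $(a^j,x_t^j)$ where $t$ is such a round and $a$ is $r$-optimal in it.

We write $N_h(\mathcal Y)$ for the least number of sets of diameter at most $h$ that cover $\mathcal Y$. The set of *levels* is $\mathbf R=\{1,\frac12,\frac14,\dots\}\cap[1/T,1]$.

## 4 Algorithms

### 4.1 Description of TeamZoom

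TeamZoom is assembled from known parts. It uses the independent levels of Auer [5], the bias-aware linear estimators of [3, 9], and action centering as in [14]. The new part is the analysis.

A *query* is a triple $q=(a,a',x)$ with $a\ne a'$. For $G\in\mathcal F$ put $G(q)=G(a,x)-G(a',x)$. To *ask* $q$, the team tosses a fair coin. It either plays $a$ and records $2y_t$, or plays $a'$ and records $-2y_t$. The record lies in $[-2,2]$ and has mean $F(q)$. Each level $r$ keeps its own list $\Psi_r$ of queries $q_\tau$ and records $\tilde y_\tau$.

**Estimation rule.** Let $\beta^2=8\ln(2|\mathcal A|^2T^3)$. The *width* of $q$ at level $r$ is
$$U_r(q)=\min_w\Big\{\sup_{G\in\mathcal F}\Big|G(q)-\sum_{\tau\in\Psi_r}w_\tau G(q_\tau)\Big|+\beta\|w\|_2\Big\}.\tag{1}$$
The estimate is $\hat F_r(q)=\sum_\tau w_\tau\tilde y_\tau$ for a minimizing $w$.

**Selection rule.** The team descends through the levels as in Algorithm 1. All ties are broken by fixed rules.

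> **Algorithm 1: TeamZoom, round $t$**
>
> 1. Set $A\leftarrow\mathcal A$.
> 2. For each $r\in\mathbf R$, in decreasing order:
>    - If distinct $a,a'\in A$ have $U_r(a,a',x_t)>r/4$, ask this query, append it to $\Psi_r$, and end the round.
>    - Otherwise remove from $A$ every $a'$ for which $\hat F_r(a,a',x_t)>r/4$ for some other $a\in A$.
> 3. If no query was asked, play a member of $A$, or any action if $A$ is empty.

### 4.2 Computing the Widths

The class $\mathcal F$ is symmetric, so the supremum in (1) splits over the groups. A Lipschitz function on a finite set extends to the whole space. Each term is therefore a linear program in the values at $O(T)$ local pairs. By duality, (1) is a second-order cone program of size polynomial in $m$ and $T$. Solving it to additive accuracy $r/16$ changes only constants below.

### 4.3 Extensions

The class enters the algorithm only through (1), so other classes can be substituted. Suppose we know features $\phi(a,x)\in[-1,1]^N$ with at most $s$ nonzero entries each. Let $\mathcal F_\xi$ consist of the functions that are uniformly within $\xi$ of $\langle\theta,\phi\rangle$ for some $\theta\in[-1,1]^N$. Tile coding is an example of such features. Corollary 3 treats this class.

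## 5 Regret Analysis

**Theorem 1.** *For every $m$ and $\epsilon\in(0,1]$ there is $T_0(m,\epsilon)$ such that, for $T\ge T_0$ and every instance of Section 3, TeamZoom satisfies with probability at least $1-1/T$*
$$Reg_T\le1+T^{\epsilon}\ln|\mathcal A|\sum_{j=1}^m\sum_{r\in\mathbf R}\min\Big\{r\,T_r^j,\ \frac{N_{rT^{-\epsilon}}(\mathcal Y_r^j)}{r}\Big\}.$$

Each inner sum has the form of a single-agent zooming bound [21]. The proof rests on the following deterministic statement.

**Theorem 2.** *Fix an integer $s\ge1$ and reals $\epsilon\in(0,1]$ and $p\ge1$. Let $T$ be sufficiently large in terms of these. Let $\phi_1,\dots,\phi_M\in[-1,1]^N$ have at most $s$ nonzero entries each, where $NT^\epsilon\le M\le T$. Then there are an index $t$ and weights $(w_\tau)_{\tau<t}$ with*
$$\Big\|\phi_t-\sum_{\tau<t}w_\tau\phi_\tau\Big\|_1\le T^{-p},\qquad\|w\|_1\le T^\epsilon,\qquad\|w\|_\infty\le T^\epsilon N/M.$$

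### 5.1 Sparse Sequences

We first pass to a subsequence in which small sets expand. We then repeatedly fit and subtract all but one of the $s$ components. Every residual term that survives has passed through all components many times, and expansion forces it to be nearly of low rank. One more fit removes it.

The extremal choice of subsequence resembles Tomon's maximal subgraphs [23]. The principle that small-set expansion limits the number of large eigenvalues comes from [4]. The repeated fitting is a recursive form of backfitting [7], and the sorting of terms by the components they connect follows the idea of Weinberg's expansion [24].

Constants may depend on $s$, $\epsilon$ and the exponents in each statement, but never on $T$, $N$, $M$ or the vectors. Inequalities are asserted for large $T$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $I_D$ for the coordinate projection onto $D$. Let $\Sigma(K)$ be the largest absolute row or column sum of $K$. It is submultiplicative, and $\|K\|\le\Sigma(K)$.

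**Blocks.** Write $\phi_t=\sum_{i=1}^sv_i(t)\,\mathbf e_{u_i(t)}$ with $|v_i(t)|\le1$ and $u_i(t)\in[N]$. The letters $R,R',S$ denote nonempty subsets of $[s]$. For $B\subseteq[M]$, join $t,\tau\in B$ when $u_i(t)=u_i(\tau)$ for some $i\in S$. Let $b_S(B)$ be the size of the largest component of this graph.

Put $\delta=\epsilon/2^{s+1}$, and let $H^*$ be a nonempty set maximizing $|B|\prod_Sb_S(B)^{-\delta}$. The components of $H^*$ for $S$ are the *$S$-blocks*, and $b_S=b_S(H^*)$. If $R\subseteq S$, each $R$-block lies in an $S$-block.

Comparison with $B=[M]$ gives $|H^*|\ge MT^{-\epsilon/2}$. By pigeonhole,
$$b_S\ge|H^*|/N\ge T^{-\epsilon/2}M/N\ge T^{\epsilon/2}.\tag{2}$$
Each $b_R(\cdot)$ is monotone, so maximality also gives
$$B\subseteq H^*,\quad b_S(B)\le\sigma b_S\quad\Longrightarrow\quad|B|\le\sigma^\delta|H^*|.\tag{3}$$
A subset of $H^*$ is *$(S,\sigma)$-thin* if it has at most $\sigma b_S$ elements in each $S$-block. Such a set satisfies the hypothesis of (3).

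**Lemma 1.** *There are a constant $C_0\ge1$ and a set $H\subseteq H^*$ with $|H|\ge|H^*|/2$ such that the following holds for all $R,R'$ and $\sigma\in(0,1]$. Every $(R\cup R',\sigma)$-thin subset of $H$ is the disjoint union of an $(R,C_0\sigma^{\delta/2})$-thin set and an $(R',C_0\sigma^{\delta/2})$-thin set.*

*Proof of Lemma 1.* Fix $R,R'$ and $\sigma=2^{-l}$ with $l\ge0$ an integer. Put $\lambda=C\sigma^{\delta/2}$ for a constant $C$ chosen below. A *core* is a nonempty $B\subseteq H^*$ with $|B|\le\sigma b_{R\cup R'}$ that meets each $R$-block in either zero or more than $\lambda b_R$ elements, and likewise for $R'$. Its *closure* is the union of the $R$-blocks and $R'$-blocks that it meets. The closure has at most $2|B|/\lambda$ elements.

Choose cores one at a time, each disjoint from all earlier closures, until none is available. Elements of different chosen cores share no $u_i$ with $i\in R\cup R'$. Hence (3) applies to the union of these cores, and their closures contain at most $2\sigma^\delta|H^*|/\lambda=(2/C)2^{-l\delta/2}|H^*|$ elements in total.

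Do this separately for every $R,R',l$, and obtain $H$ by deleting all the closures. For large $C$, at most half of $H^*$ is deleted. The set $H$ contains no core.

Now let $D\subseteq H$ be $(R\cup R',2^{-l})$-thin. Whenever an $R$-block contains between $1$ and $\lambda b_R$ remaining elements of $D$, move them to the first part. Treat $R'$-blocks in the same way, using the second part. Each block is used at most once, so the two parts are $(R,\lambda)$-thin and $(R',\lambda)$-thin. If anything remained, its nonempty intersection with some $(R\cup R')$-block would be a core. For general $\sigma$, round up to a power of two and take $C_0=2C$. □

**Smoothing matrices.** From now on matrices are indexed by $H$. A matrix is *$S$-local* if it is block diagonal with respect to the $S$-blocks. It is *$S$-flat with weight $L\ge1$* if, in addition, its entries have absolute value at most $L/b_S$.

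A matrix $K$ is *$(S,L,\omega)$-smoothing* if it is $S$-local, $\Sigma(K)\le L$, and
$$\|KI_D\|,\ \|I_DK\|\le L\sigma^\omega\quad\text{for all }\sigma>0\text{ and all }(S,\sigma)\text{-thin }D\subseteq H.$$
The last condition is automatic for $\sigma\ge1$, so $\omega$ may always be decreased. Taking Frobenius norms in each block shows that an $S$-flat matrix of weight $L$ is $(S,L,\frac12)$-smoothing.

We use the following elementary fact twice. For a vector $y$ and $\lambda>0$, the set $D=\{t:|y_t|>\|y\|_1/\lambda\}$ satisfies
$$|D|\le\lambda,\qquad\|y-I_Dy\|\le\|y\|_1/\sqrt\lambda.\tag{4}$$

**Lemma 2.** *There are constants $C_1$ and $\omega_0>0$, independent of $l$, with the following property. If $\Pi_\nu$ is $R_\nu$-flat with weight $L_\nu$ for $\nu=1,\dots,l$, then $\Pi_l\cdots\Pi_1$ is $(\bigcup_\nu R_\nu,\ C_1\prod_\nu L_\nu,\ \omega_0)$-smoothing.*

*Proof of Lemma 2.* Let $K$ be $(R,L,\omega)$-smoothing with $\omega\le\frac12$. Suppose that either

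- (a) $K'$ is $(R',L',\omega)$-smoothing, and $S=R\cup R'$; or
- (b) $K'$ is $R$-local with $\Sigma(K')\le L'$, and $S=R$.

We claim that $K'K$ is $(S,3C_0LL',\omega\delta/4)$-smoothing. Locality and the bound on $\Sigma$ are clear.

Let $\sigma\le1$. Every $(S,\sqrt\sigma)$-thin set $D'$ satisfies
$$\|K'I_{D'}K\|\le2C_0LL'\sigma^{\omega\delta/4}.$$
In case (a), split $D'$ by Lemma 1, and use the smoothing property of $K$ on the first part and that of $K'$ on the second. In case (b), use that of $K$ directly.

Let $D$ be $(S,\sigma)$-thin, and let $y$ be a unit vector supported on the part of $D$ in one $S$-block. Then $Ky$ is supported in that block, and $\|Ky\|_1\le L\sqrt{\sigma b_S}$. Apply (4) to $Ky$ with $\lambda=\sqrt\sigma\,b_S$. This gives an $(S,\sqrt\sigma)$-thin set $D'$ outside which $Ky$ has norm at most $L\sigma^{1/4}$. Therefore
$$\|K'Ky\|\le\|K'I_{D'}K\|+LL'\sigma^{1/4}\le3C_0LL'\sigma^{\omega\delta/4}.$$
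By block diagonality this bounds $\|K'KI_D\|$. The same argument for the transpose bounds $\|I_DK'K\|$, which proves the claim.

Now build $\Pi_l\cdots\Pi_1$ from the right. Use (a) for each factor that enlarges the union of the sets $R_\nu$ seen so far. Use (b) once for each maximal run of other factors. There are at most $2s$ applications, so $C_1=(3C_0)^{2s}$ and $\omega_0=\frac12(\delta/4)^{2s}$ suffice. □

**Lemma 3.** *For $\eta>0$ and $p\ge1$ there is a constant $k$ with the following property. Any product of $k$ matrices that are $(S,1,\omega_0)$-smoothing is within $T^{-p}$, in spectral norm, of an $S$-local matrix of rank at most $T^\eta$ on each block.*

*Proof of Lemma 3.* Work in one block and put $\sigma=T^{-\eta/4}$. By (4), each factor $K$ satisfies
$$\|Ky\|\le\sigma^{\omega_0}\|y\|+\|y\|_1/\sqrt{\sigma b_S},\qquad\|Ky\|_1\le\|y\|_1.$$
Let $k_1=\lceil2/(\eta\omega_0)\rceil$. Every column of a product of $k_1$ factors then has norm at most $T^{-1/2}+k_1/\sqrt{\sigma b_S}$. The block has at most $b_S\le T$ columns, so the Frobenius norm is at most $1+k_1T^{\eta/8}\le T^{\eta/4}$.

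By the singular value decomposition, such a product is a matrix of rank at most $T^{3\eta/4}$ plus a remainder of norm at most $T^{-\eta/8}$. Multiply $k_2=\lceil8p/\eta\rceil$ such products. The product of the remainders has norm at most $T^{-p}$. By telescoping, it differs from the whole product by a matrix of rank at most $k_2T^{3\eta/4}\le T^\eta$. Take $k=k_1k_2$. □

**Steps and filters.** Let $H''\subseteq H'\subseteq H$. A *step of type $R$ and weight $L$* from $H'$ to $H''$ is an $R$-flat matrix $\Pi$ of weight $L$ such that

1. $\Pi(t,\tau)=0$ unless $t\in H''$, $\tau\in H'$ and $\tau<t$;
2. $\Pi$ has rank at most $L$ on each $R$-block;
3. $H'\setminus H''$ is $(R,1/\ln T)$-thin.

A *filter* starting at $H_0$ is a product
$$Q=(I_{H_l}-\Pi_l)\cdots(I_{H_1}-\Pi_1)\,I_{H_0},$$
where $\Pi_\nu$ is a step of weight $L_\nu$ from $H_{\nu-1}$ to $H_\nu$. Its *cost* is $\prod_\nu(2L_\nu)$, which bounds both $\Sigma(Q)$ and $\sum_\nu L_\nu$. By property 1, the steps absorb the inner projections, and so
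$$Q=I_{H_l}+\sum_{g\ge1}\ \sum_{\nu_1<\dots<\nu_g}(-1)^g\,I_{H_l}\Pi_{\nu_g}\cdots\Pi_{\nu_1}.\tag{5}$$

The next lemma removes a matrix of low rank in one step. It combines the determinant argument of linear bandits [1] with layering in the manner of spanner bundles [16].

**Lemma 4.** *Fix $p\ge1$. Let $H'\subseteq H$ and $1\le\rho\le T^{\epsilon/4}$. Let $\Lambda$ have rows $\psi_t$, $t\in H$, of norm at most $T$, and any number of columns. Suppose the rows in each $S$-block span at most $\rho$ dimensions. Then there is a step $\Pi$ of type $S$ and weight at most $\rho^2\ln^3T$, from $H'$ to some $H''$, with $\|(I_{H''}-\Pi)\Lambda\|\le T^{-p}$.*

*Proof of Lemma 4.* Work in one block and put $\mu=T^{-p-2}$. Say that a list of rows *spans* $\psi$ if $\|\psi-\sum_\tau c_\tau\psi_\tau\|\le\mu$ for some coefficients on the list with $\|c\|\le1$.

Let $V=\mu^2I+\sum_\tau\psi_\tau\psi_\tau^\top$, summed over the list. If $\psi^\top V^{-1}\psi\le1$, then the list spans $\psi$. Indeed, the coefficients $c_\tau=\psi_\tau^\top V^{-1}\psi$ leave the residual $\mu^2V^{-1}\psi$, and
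$$\|c\|^2+\mu^2\|V^{-1}\psi\|^2=\psi^\top V^{-1}\psi.$$
So appending a row that is not spanned at least doubles $\det V$. A list grown only in this way has length at most
$$\gamma=\rho\log_2(1+T^3/\mu^2)=O(\rho\ln T).$$

Keep $\kappa=\lfloor b_S/(\gamma\ln T)\rfloor$ lists. By (2), $\kappa\ge1$. Go through the indices of $H'$ in the block in increasing order. If some list does not span $\psi_t$, append $\psi_t$ to one such list. Otherwise put $t$ in $H''$. At most $\kappa\gamma\le b_S/\ln T$ indices are left out of $H''$, which gives property 3.

For $t\in H''$, average the $\kappa$ representations of $\psi_t$. The lists are disjoint, so this gives weights $w^t$ on earlier indices of $H'$ with $\|w^t\|_\infty\le1/\kappa$ and error at most $\mu$.

To reduce the rank, go through $H''$ in order with one further list, whose members we call pivots. If the earlier pivots do not span $\psi_t$, make $t$ a pivot and set $\Pi(t,\cdot)=w^t$. Otherwise set $\Pi(t,\cdot)=\sum_\tau c_\tau w^\tau$, where $c$ gives the spanning coefficients on the pivots.

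Property 1 holds, and the rank is at most $\gamma$. Since $\|c\|_1\le\sqrt\gamma$, the entries are at most $\sqrt\gamma/\kappa$ in absolute value. So the weight $2\gamma^{3/2}\ln T\le\rho^2\ln^3T$ suffices. Every row of $(I_{H''}-\Pi)\Lambda$ has norm at most $(1+\sqrt\gamma)\mu$. There are at most $T$ rows, which gives the last assertion. □

An *$R$-space of rank at most $\rho$* is a direct sum, over the $R$-blocks, of subspaces of dimension at most $\rho$ supported in the respective blocks. The range of a step of type $R$ and weight $L$ is an $R$-space of rank at most $L$. This allows later filters to remove the by-products of earlier ones.

**Lemma 5.** *For every $S$, $\eta\in(0,\epsilon/2]$ and $p\ge1$ there are constants $\zeta>0$ and $\ell$ with the following property. Let $H'\subseteq H$, and for each $R\subseteq S$ let $V_R$ be an $R$-space of rank at most $T^\zeta$. Then there is a filter $Q$ starting at $H'$, with cost at most $T^\eta$ and at most $\ell$ steps, all of types contained in $S$, such that*
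$$\|Qy\|\le T^{-p}\|y\|\qquad\text{for all }R\subseteq S\text{ and }y\in V_R.$$

*Proof of Lemma 5.* We use induction on $|S|$. Let $P_R$ be the orthogonal projection onto $V_R$. We first construct a filter $W$ starting at $H'$, with cost at most $T^{\eta/4}$ and boundedly many steps of types contained in $S$, such that for every $R\subseteq S$
$$WP_R=\Lambda_R+E_R,\qquad\|E_R\|\le T^{-p-2},\tag{6}$$
where $\Lambda_R$ is $S$-local with rank $O(T^{\eta/8})$ on each block. We will have $\zeta\le\eta/8$, so (6) is automatic for $R=S$. If $|S|=1$, take $\zeta=\eta/8$ and $W=I_{H'}$.

*Construction for $|S|\ge2$.* Take $k$ from Lemma 3 with exponents $\eta/8$ and $p+4$. Let $J=2k|S|$, and let $i_1,\dots,i_J$ run cyclically through $S$.

Choose exponents backwards, starting with $\eta_J=\eta/(4J)$. Let $\zeta_\nu$ be given by the induction hypothesis for $(S\setminus\{i_\nu\},\eta_\nu,p+4)$, and put $\eta_{\nu-1}=\min\{\eta_\nu,\zeta_\nu/2\}$. Finally put $\zeta=\eta_0$.

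Now construct filters $W_1,\dots,W_J$ forwards, each starting where the previous one ends. At stage $\nu$, for $R\subseteq S\setminus\{i_\nu\}$, let $V_R^\nu$ be the sum of $V_R$ and the ranges of all steps of type $R$ in $W_1,\dots,W_{\nu-1}$. This is an $R$-space of rank at most $JT^{\eta_{\nu-1}}\le T^{\zeta_\nu}$. Let $W_\nu$ be the filter that the induction hypothesis provides for these spaces. The filter $W=W_J\cdots W_1$ has cost at most $T^{\eta/4}$. The types of all its steps are proper subsets of $S$.

*Verification of (6) for $R\ne S$.* Expand $WP_R$ one stage at a time using (5). Before stage $\nu$, each term has the form $\pm I_*\Pi\cdots\Pi P_R$, where $I_*$ projects onto the starting set of $W_\nu$. The *head* of a term is the type of its leftmost step, or $R$ if it has no step.

Suppose the head $R'$ does not contain $i_\nu$. Then $\Pi\cdots\Pi P_R$ has range in $V^\nu_{R'}$, and $W_\nu I_*=W_\nu$. The whole contribution of this term to $WP_R$ therefore has norm at most $T^{-p-4}T^{\eta/4}\le T^{-p-3}$. We set such terms aside, and expand $W_\nu$ only on the others.

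Consider a term that survives all $J$ stages. Before each stage $\nu$, its head contained $i_\nu$. In each cycle of $|S|$ stages it gains at least one step, since otherwise a single head would contain all of $S$. Take two consecutive cycles. Throughout the second, the head is the type of a step gained during these two cycles. Hence the types of the steps gained during the two cycles have union $S$.

By Lemma 2, the term equals $\pm c\,I_*K_k\cdots K_1P_R$, where each $K_g$ is $(S,1,\omega_0)$-smoothing and $0<c\le C_1^kT^{\eta/4}\le T$. By Lemma 3, it is within $T^{-p-3}$ of an $S$-local matrix of rank at most $T^{\eta/8}$ on each block. The total number of terms is bounded, so (6) follows.

*The last step.* Place the matrices $\Lambda_R$ side by side to form $\Lambda$. Its rows have norm at most $2^s(T^{\eta/4}+1)\le T$, and in each $S$-block they span at most $\rho=T^{\eta/4}$ dimensions. Apply Lemma 4 with exponent $p+1$ at the final set of $W$. This gives a step $\Pi$ of weight $L\le T^{\eta/2}\ln^3T$. The filter $Q=(I_{H''}-\Pi)W$ has cost at most $2LT^{\eta/4}\le T^\eta$, and
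$$\|QP_R\|\le T^{-p-1}+2LT^{-p-2}\le T^{-p}.\qquad\square$$

*Proof of Theorem 2.* For $i\in[s]$ and $u\in[N]$, define $y^{i,u}\in\mathbb R^H$ by $y^{i,u}_t=v_i(t)\mathbf 1\{u_i(t)=u\}$. For fixed $i$, these vectors span an $\{i\}$-space $V_{\{i\}}$ of rank at most one. Put $V_R=\{0\}$ for all other $R$. Apply Lemma 5 with $S=[s]$, $H'=H$, $\eta=\epsilon/2$ and exponent $p+2$.

By (3), each step discards at most $(\ln T)^{-\delta}|H^*|$ indices. There are boundedly many steps and $|H|\ge|H^*|/2$, so some index $t$ remains at the end. By (5) and property 1, row $t$ of $Q$ is $\mathbf e_t-w$, where $w$ is supported on earlier indices and $\|w\|_1\le T^{\epsilon/2}$.

An entry of a product of steps is at most the product of their weights divided by $\min_Rb_R$. Summing over (5) and using (2),
$$\|w\|_\infty\le T^{\epsilon/2}/\min_Rb_R\le T^\epsilon N/M.$$
Finally, coordinate $u$ of $\phi_t-\sum_\tau w_\tau\phi_\tau$ equals $\sum_i(Qy^{i,u})_t$. The $\ell_1$ norm of this vector is therefore at most $T^{-p-2}\sum_{i,u}\|y^{i,u}\|_1\le sMT^{-p-2}\le T^{-p}$. □

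### 5.2 From Sparse Sequences to Regret

The next two lemmas hold for any class used in (1) that contains $F$.

**Lemma 6.** *With probability at least $1-1/T$, we have $|\hat F_r(q)-F(q)|\le U_r(q)$ in every round $t$, for all $r\in\mathbf R$ and all $q=(a,a',x_t)$. On this event, both actions of every query in $\Psi_r$ are $r$-optimal, and every round without a query has regret at most $1/T$.*

*Proof of Lemma 6.* Draw in advance an independent random seed for each round and level. Use it for the coin and the reward if a query is asked in that round at that level.

Widths do not depend on records, and the set $A$ entering level $r$ depends only on coarser levels. So the seeds of the coarser levels determine all queries and weights at level $r$. Conditionally on those seeds, the records at level $r$ are independent, lie in $[-2,2]$, and have means $F(q_\tau)$.

By Hoeffding's inequality, an estimate deviates from its conditional mean by more than $\beta\|w\|_2$ with probability at most $2e^{-\beta^2/8}$. Its bias is at most the supremum in (1). A union bound over at most $T^2|\mathcal A|^2$ cases proves the first claim.

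On this event, we show by induction that the set entering level $r$ contains every optimal action and only $r$-optimal actions. This holds for $r=1$. If all widths are at most $r/4$, no optimal action is removed. Comparing a survivor with an optimal action shows that its gap is at most $r/4+r/4=r/2$. For the last level, $r/2<1/T$. □

**Lemma 7.** *Fix $s$ and $\epsilon\in(0,1]$, and let $T$ be large. Take any $M$ of the queries in $\Psi_r$. Suppose they have vectors $\phi_q\in[-1,1]^N$ with at most $s$ nonzero entries, and that for each $G\in\mathcal F$ some $\theta\in[-2,2]^N$ satisfies*
$$|G(q)-\langle\theta,\phi_q\rangle|\le rT^{-\epsilon}/32$$
*on all these queries. Then $M\le64\beta^2T^{2\epsilon}N/r^2$.*

*Proof of Lemma 7.* We may assume $M\ge NT^\epsilon$. Apply Theorem 2 with $p=2$ to the queries in the order they were asked. It gives a query $q$ and weights $w$ on earlier queries. For these weights, the supremum in (1) is at most
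$$(1+T^\epsilon)\,rT^{-\epsilon}/32+2T^{-2}\le r/8.$$
The width of $q$ exceeded $r/4$ when it was asked, so $\beta\|w\|_2>r/8$. On the other hand, $\|w\|_2^2\le\|w\|_1\|w\|_\infty\le T^{2\epsilon}N/M$. □

*Proof of Theorem 1.* On the event of Lemma 6, $Reg_T\le1+\sum_rr|\Psi_r|$. Fix $r$ and put $h=rT^{-\epsilon}$. Call group $j$ *rare* if $rT_r^j\le N_h(\mathcal Y_r^j)/r$.

If the two actions of a query in $\Psi_r$ differ on a group, that group is $r$-contested. So at most $\sum_{j\text{ rare}}T_r^j$ queries differ on a rare group.

For each other group, partition $\mathcal Y_r^j$ into $N_h(\mathcal Y_r^j)$ cells of diameter at most $h$. Let $N$ be the total number of cells. For a remaining query $q=(a,a',x)$, put
$$\phi_q=\sum_{j:\,a^j\ne a'^j}\big(\mathbf e_{\mathrm{cell}_j(a^j,x^j)}-\mathbf e_{\mathrm{cell}_j(a'^j,x^j)}\big).$$
This vector has at most $2m$ nonzero entries, each equal to $\pm1$.

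Given $G\in\mathcal F$, let $\theta$ list the values of its local functions at one point of each cell. Then $|G(q)-\langle\theta,\phi_q\rangle|\le2mh\le rT^{-\epsilon/3}/32$. By Lemma 7 with exponent $\epsilon/3$, the number of remaining queries is at most
$$64\beta^2T^{2\epsilon/3}N/r^2\le T^\epsilon\ln|\mathcal A|\cdot N/r^2.$$
Add the two counts, multiply by $r$, and sum over the levels. □

**Corollary 1.** *Fix $m$, $|\mathcal A|$, $c\ge1$ and $z,\alpha\ge0$. Suppose that in each metric $\mathcal D^j$, every bounded set is a union of at most $c$ sets of at most half its diameter. Suppose also that $N_r(\mathcal Y_r^j)\le cr^{-z}$ and $T_r^j\le cTr^\alpha$ for all $j$ and $r\in(0,1]$. Then TeamZoom, without knowing $c$, $z$ or $\alpha$, satisfies*
$$\mathbb E\,Reg_T\le T^{\frac{z+1}{z+2+\alpha}+o(1)}.$$

*Proof of Corollary 1.* Repeated halving gives $N_{rT^{-\epsilon}}\le c^{\lceil\epsilon\log_2T\rceil}N_r$. Moreover, $\min\{Tr^{1+\alpha},r^{-z-1}\}\le T^{(z+1)/(z+2+\alpha)}$ for every $r$. Apply Theorem 1 with arbitrarily small $\epsilon$. □

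The *eluder dimension* of a class at scale $r$ [20] is the greatest length of a sequence $x_1,x_2,\dots$ with the following property for some $r'\ge r$. For every $t$, some difference $g$ of two members of the class has $\sum_{\tau<t}g(x_\tau)^2\le r'^2$ and $|g(x_t)|>r'$.

**Corollary 2.** *Fix $m,d\ge1$. Consider the functions $\sum_{j\le m}f^j(x^j)$ on $([0,1]^d)^m$, where each $f^j$ takes values in $[-1,1]$ and is 1-Lipschitz in the supremum metric. This class has eluder dimension $r^{-d+o(1)}$ as $r\to0$.*

*Proof of Corollary 2.* Disjoint bumps in one summand give the lower bound. For the upper bound, take a small $\epsilon$ and put
$$T=r^{-d-2},\qquad h=\frac{rT^{-\epsilon}}{16m},\qquad N=m\lceil1/h\rceil^d,\qquad M=\lceil4NT^{2\epsilon}\rceil.$$
Then $M=r^{-d-O(\epsilon)}\le T$ for small $r$.

Given $M$ points, let $\phi_t$ indicate the $m$ grid cells of width at most $h$ that contain the components of $x_t$. Theorem 2 with $p=1$ gives $t$ and $w$ with $\|w\|_2\le\frac12$. Any difference $g$ with $\sum_{\tau<t}g(x_\tau)^2\le r'^2$ then satisfies
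$$|g(x_t)|\le r'/2+2mh(1+T^\epsilon)+2/T\le r'.$$
So the eluder dimension is less than $M$. □

**Corollary 3.** *Fix $s$ and $\epsilon\in(0,1]$, and let $T$ be large. In the protocol of Section 3, suppose that $F$ lies in the class $\mathcal F_\xi$ of Section 4.3, with $\xi$ known. With probability at least $1-1/T$, TeamZoom run with this class satisfies*
$$Reg_T\le T^\epsilon\Big(\sqrt{NT\ln|\mathcal A|}+\xi T\Big).$$

For comparison, the general bounds multiply $\xi T$ by $\sqrt N$ [17] or by $\sqrt{|\mathcal A|}$ [12].

*Proof of Corollary 3.* Take $\phi_q=(\phi(a,x)-\phi(a',x))/2$, which has at most $2s$ nonzero entries and represents queries with error at most $2\xi$. Put $r_0=64T^{\epsilon/3}\xi+\beta\sqrt{N/T}$. Lemma 7 with exponent $\epsilon/3$ applies to all of $\Psi_r$ for every $r\ge r_0$. These levels contribute at most $128\beta^2T^{2\epsilon/3}N/r_0$ to the regret. By Lemma 6, all other rounds contribute at most $1+r_0T$. □

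## 6 Lower Bounds

The exponent in Corollary 1 cannot be improved even for one agent, where team feedback and local feedback coincide. The argument is the standard hypercube construction, as in [19].

**Proposition 1.** *Let $d\geq 1$ be an integer, $0\le z\le d$ and $\alpha\ge0$, and let $c$ be a large enough constant. Every algorithm has expected regret $\Omega(T^{(z+1)/(z+2+\alpha)})$ on some instance that satisfies the hypotheses of Corollary 1 and has one agent, two actions and contexts in $[0,1]^d$.*

*Proof of Proposition 1.* Use the supremum metric on contexts, with distance $1$ between different actions. Put $\lambda=T^{-1/(z+2+\alpha)}$. Choose $\lfloor\lambda^{-z}\rfloor$ points of the grid of spacing $\lambda/2$ in $[0,\lambda^{1-z/d}/2]^d$. Show each of them $\lfloor\lambda^{-2}\rfloor$ times, which takes at most $T\lambda^\alpha$ rounds. Show $(1,\dots,1)$ in the other rounds.

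Rewards are Bernoulli. The first action has mean $\frac12$. The second has mean $\frac12\pm\lambda/4$ at the grid points, with independent uniform signs, and mean $\frac14$ at $(1,\dots,1)$. These values extend to a 1-Lipschitz function.

No round is $r$-contested for $r<\lambda/4$. For larger $r$, the number of contested rounds is at most $4^\alpha Tr^\alpha$, and the covering number is $O(1+\lambda^{d-z}r^{-d})=O(r^{-z})$.

Flipping one sign changes the law of all observations by $O(1)$ in Kullback–Leibler divergence. So every visit to a grid point has a constant probability of error. The expected regret is $\Omega(\lambda^{-z}\cdot\lambda^{-2}\cdot\lambda)$, as claimed. □

The factors $T^\epsilon$ in Theorem 2 cannot all be replaced by powers of $\ln T$.

**Proposition 2.** *For infinitely many $N$ there are $N2^{\Omega(\sqrt{\log N})}$ vectors in $\{0,1\}^N$, each with three ones, such that for every $t$*
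$$\Big\|\phi_t-\sum_{\tau\ne t}w_\tau\phi_\tau\Big\|_1\le1\quad\Longrightarrow\quad\|w\|_1\ge2^{\Omega(\sqrt{\log N})}.$$

*Proof of Proposition 2.* Let $D=2^g$ and $N=10(2D)^{2g}$, so that $g=\Theta(\sqrt{\log N})$. Build a hypergraph on $[N]$ by repeatedly adding a triple of vertices that have degree below $D$ and mutual distances above $2g$. When this stops, two balls of radius $2g$ cover all vertices of degree below $D$. These balls hold at most $4(2D)^{2g}\le N/2$ vertices, so there are at least $DN/6$ triples. Take their indicator vectors.

No cycle has length at most $2g+1$, so the first $g$ layers of triples around triple $t$ form a tree. Let $\sigma_l$ be the sum of $|w_\tau|$ over layer $l$. Cancellation at the three vertices of triple $t$ forces $\sigma_1\ge3-1=2$. Each triple in layer $l<g$ has two outer vertices, at which only layer $l+1$ can cancel it. Hence $\sigma_{l+1}\ge2\sigma_l-1$, and $\|w\|_1\ge\sigma_g>2^{g-1}$. □

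## 7 Conclusion

For a fixed number of Lipschitz local utilities on doubling spaces, and contexts fixed in advance, a single team reward suffices to attain the optimal zooming exponent. The reason is that bounded sparse vectors can be extrapolated from their predecessors with subpolynomial total weight, however their supports overlap.

Three questions remain open. The first is whether the loss in Theorem 2 can be reduced to $\exp(O(\sqrt{\log T}))$ with a mild dependence on $s$, which would extend the results to large teams. The second is whether the search for a wide query can use variable elimination. The third is whether the contexts may be chosen adaptively.
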